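# FIXED PLANS EQUIVALENT TO THE EQUIDISTANT PLAN IN THE SMOOTH QUANTAL RESPONSE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantal response model in which the tolerance distribution function on $[0,1]$ has $s\ge2$ uniformly bounded derivatives and a density separated from zero. We prove that a sequence of fixed plans is asymptotically equivalent, in Le Cam's sense, to the equidistant plan if and only if its quadrature error in an explicit weighted Sobolev space tends to zero. Consequently, the requirement that the plan have discrepancy $O(1/n)$ can be weakened to $o(n^{-3/(4s+2)})$, and an example shows that $o$ cannot be replaced by $O$. Equal groups at $N$ equally spaced doses are equivalent to the equidistant plan if and only if $N/(n\log n)^{1/(2s)}\to\infty$.

**Keywords:** binary response model, effective dose, discrepancy, Le Cam distance.

**Mathematics Subject Classification:** 62B15, 62G08, 62K05, 11K38.

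## 1. Introduction

In the quantal response model, $n$ subjects receive doses $0\le u_1\le\dots\le u_n\le1$. Their tolerances $X_i$ are independent with an unknown distribution function $F$, and only the responses $W_i=\mathbf 1(X_i<u_i)$ are observed. The non-random collection $P=(u_1,\dots,u_n)$ is a *fixed plan*. The object of inference is the curve of effective doses $\lambda\mapsto F^{-1}(\lambda)$.

Tikhov [1] studies the estimator of Dette, Neumeyer and Pilz [2] and two modifications of it. He assumes that $F$ is concentrated on $[0,1]$, has four bounded derivatives and a density separated from zero. His Assumption (P) requires $u_i=i/n+O(1/n)$. Put
$$\mu=\frac1n\sum_{i=1}^n\delta_{u_i},\qquad \rho=\mu-dx,\qquad D_n^*(P)=\sup_{0\le x\le1}|\rho([0,x])|.$$
Then (P) says that the discrepancy $D_n^*$ has its smallest possible order $1/n$. We determine how far this assumption can be weakened, for all statistical procedures at once.

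Plans $P_n$ are *equivalent* to the equidistant plans $P_n^0=(i/(n+1))_{i\le n}$ if the responses on either plan can be turned into responses on the other by a randomization not depending on $F$, with total variation error tending to zero uniformly in $F$. Every estimator, test or confidence band for the effective doses on $P_n^0$ then has a randomized version on $P_n$ with the same asymptotic distribution.

Let $F$ have $s\ge2$ bounded derivatives; the class is specified in Section 2, and [1] corresponds to $s=4$. We let
$$\sigma(x)=x(1-x),\quad h_0=n^{-1/(2s)},\quad \bar\sigma=\sigma+h_0,\quad h(x)=\big(\bar\sigma(x)/n\big)^{1/(2s+1)},$$
$$\|\phi\|_n^2=\sum_{j=0}^s\int_0^1h^{2j+1}(\phi^{(j)})^2dx,$$
and define the quadrature error
$$Q_n(P)=\sup\Big\{\Big|\frac1n\sum_{i=1}^n\phi(u_i)-\int_0^1\phi\,dx\Big|:\ \phi\in C^\infty[0,1],\ \phi(0)=\phi(1)=0,\ \|\phi\|_n\le1\Big\}.$$

We prove that $P_n$ is equivalent to $P_n^0$ **if and only if $Q_n(P_n)\to0$** (Theorem 4.1). Nothing is assumed about the plans in advance. For $s=4$ it follows that the condition $D_n^*=O(1/n)$ can be replaced by $D_n^*=o(n^{-1/6})$, and not by $D_n^*=O(n^{-1/6})$ (Theorem 4.2). Also for $s=4$, equal groups at $N$ equally spaced doses suffice exactly when $N/(n\log n)^{1/8}\to\infty$ (Theorem 4.3). The necessity statements concern the whole experiment. A single effective dose may require less of the plan.

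The earlier equivalence theorems known to us give sufficient conditions on the design. For Gaussian regression they begin with Brown and Low [3]. The closest is that of Reiß [4, Theorem 2.6], who allows $D_n^*=o(n^{-1/(2\alpha)})$ for Hölder exponents $\alpha\in(1/2,1]$, hence at best $o(n^{-1/2})$. Random designs were treated by separate arguments in [4, 5], and exact cubature designs on spheres in [6]. For binary responses, Grama and Nussbaum [7] obtained the Gaussian approximation on the equidistant plan, with probabilities bounded away from $0$ and $1$. In our model $F$ attains both values, which causes the weight in $Q_n$ and the logarithm in Theorem 4.3.

Several of our tools are borrowed. We use sample splitting with a preliminary estimator as in [8], and smoothing of binomial counts as in [9]. Lower bounds for deficiencies built from many local alternatives appear in [10, 11], and [11] also uses a bandwidth that shrinks with the variance. The sufficiency proof uses a paraproduct [12]. The necessity proof combines a sparse family of intervals [13] with an information-density argument in the manner of [14].

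## 2. Main assumptions

We fix an integer $s\ge2$ and constants $0<C_0<1<M$.

**Assumption (F).** $F$ belongs to the class $\mathcal F$ of functions in $W^{s,\infty}[0,1]$ such that
$$F(0)=0,\qquad F(1)=1,\qquad F'\ge C_0,\qquad \|F^{(j)}\|_\infty\le M\quad(1\le j\le s).$$

This assumption holds throughout. It implies $C_0^2\sigma\le F(1-F)\le M^2\sigma$.

Let $\mathcal E(P)$ be the experiment of observing $W_1,\dots,W_n$, with parameter set $\mathcal F$. The deficiency of an experiment $(\mathbf P_F)$ with respect to $(\mathbf P'_F)$ is $\inf_{\mathsf K}\sup_F\|\mathsf K\mathbf P_F-\mathbf P_F'\|_{TV}$, where $\mathsf K$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Equivalence of plans means that $\Delta(\mathcal E(P_n),\mathcal E(P_n^0))\to0$.

**Remark 2.1.** Requiring $F^{(s)}$ to be continuous, as in [1], does not change $\Delta$. Such functions are uniformly dense in $\mathcal F$, and the law of the responses depends continuously on $F$.

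The following condition replaces (P). It is assumed only where stated.

**Assumption (Q).** $Q_n(P_n)\to0$ as $n\to\infty$.

The letters $c,C$ denote positive constants independent of $n$, $F$ and the plan. The definition of $h$ gives $h(0)=h_0$, $\max h\to0$, and
$$nh^{2s+1}=\bar\sigma,\qquad h_0\le h\le\bar\sigma,\qquad |h'|\le\tfrac15,\qquad |h^{(j)}|\le Ch^{1-j},\tag{1}$$
$$\int_0^1h^{-j}dx\le Cn^{j/(2s+1)}\quad(j=2,3),\qquad \int_0^1\frac{dx}{\bar\sigma}\asymp\log n.\tag{2}$$
The Sobolev inequality on an interval of length $h(x)$ gives
$$|\phi^{(j)}(x)|\le Ch(x)^{-j-1}\|\phi\|_n,\qquad j<s.\tag{3}$$

We shall use the variable $y(x)=\int_0^xdu/h(u)$ and put $L=y(1)$. By (1), the derivatives $\partial_y^jg$, $j\le k$, and the quantities $h^jg^{(j)}$, $j\le k$, are linear combinations of one another with bounded coefficients. In particular,
$$\|\psi\|_{H^s[0,L]}\asymp\|\phi\|_n\qquad\text{if }\psi\circ y=h\phi.\tag{4}$$
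The preimages of $[k,k+1)$, for integers $1\le k\le L-2$, are called *cells*. They lie in $[h_0,1-h_0]$ and have length comparable to $h$.

## 3. Auxiliary results

We begin with a weighted form of Koksma's inequality.

**Lemma 3.1.** *Let $\tau$ be a signed measure on $[0,1]$ of total mass zero with $\sup_x|\tau([0,x])|\le D$. Then $|\int\phi\,d\tau|\le CDn^{3/(4s+2)}\|\phi\|_n$. In particular, $Q_n(P)\le Cn^{3/(4s+2)}D_n^*(P)$, and $P_n^0$ satisfies* (Q).

*Proof.* Integration by parts and the Cauchy–Schwarz inequality give the bound $D\int|\phi'|\le D(\int h^{-3})^{1/2}\|\phi\|_n$. Now apply (2). □

Let $\vartheta(p)=2\arcsin\sqrt p$, continued to an increasing bijection of $\mathbf R$.

**Lemma 3.2.** *Let $X\sim\mathrm{Bin}(m,p)$, let $U$ be independent and uniform on $(-\frac12,\frac12)$, and put $v=mp(1-p)$. The squared Hellinger distance between the law of $\sqrt m\,\vartheta((X+U)/m)$ and $N(\sqrt m\,\vartheta(p),1)$ is at most $C/v$.*

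*Proof.* We may suppose that $v$ is large. By Stirling's formula, on $|a|\le v^{1/6}$ the density of $(X+U-mp)/\sqrt v$ is the standard normal density times $1+O((1+|a|^3)/\sqrt v)$. The map $a\mapsto\sqrt m\,[\vartheta(p+a\sqrt v/m)-\vartheta(p)]$ fixes zero and has derivative $1+O(|a|/\sqrt v)$ there. Hence the transformed variable has a density of the same form on $|a|\le v^{1/6}/2$. By Bernstein's inequality and the normal tail bound, both laws give the remaining set mass $O(1/v)$. □

**Lemma 3.3.** *Let $\|T^{(s)}\|_\infty\le C$. Suppose that for each cell $I$ we have a statistic with mean $\int T\,d\pi_I$ and variance at most $C\max_Ih^{2s}$, where $\pi_I$ is a known probability measure on $I$. Then for large $n$ there is a smooth estimator $\hat T$ such that, on $[0,1]$,*
$$|(\mathbf E\hat T-T)^{(j)}|\le Ch^{s-j}\quad(j\le s),\qquad \operatorname{Var}\hat T^{(j)}\le Ch^{2(s-j)}\quad(j\le s+1).$$

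*Proof.* Take a smooth partition of unity $\omega(y-k)$, $k\in\mathbf Z$, with $\omega$ supported in $[-1,1]$. For each relevant $k$ choose $s$ pairwise non-adjacent cells at bounded $y$-distance from $k$. Let $p_k$ be the polynomial in $x$ of degree less than $s$ whose $\pi_I$-averages on these cells equal the given statistics.

After centering and rescaling by the local value of $h$, this linear system has bounded entries. Its determinant is an average of Vandermonde determinants with ordered, separated nodes, so it is bounded away from zero. The construction reproduces polynomials of degree less than $s$. By Taylor's formula, $p_k$ therefore satisfies the stated bounds where $|y-k|\le1$. Leibniz's rule gives them for $\hat T=\sum_k\omega(y-k)p_k$. □

For a measure $\nu$ on $\mathbf R$, let $\mathcal G(\nu)$ be the experiment of observing
$$Y(g)=\int zg\,d\nu+\zeta(g),\qquad g\in L^2(\nu),$$
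where $z$ is the unknown signal and $\zeta$ is isonormal on $L^2(\nu)$. The total variation distance between the laws at $z$ and $z'$ is at most $\|z-z'\|_{L^2(\nu)}$. Two Gaussian shift experiments whose mean vectors have the same inner products are exactly equivalent. In particular, $\mathcal G(\nu)$ is equivalent to two independent copies of $\mathcal G(\nu/2)$. We write $\Lambda$ for Lebesgue measure.

We need the Carleson measure estimate of Fefferman and Stein. Here $\varphi_k=2^k\varphi(2^k\,\cdot)$.

**Theorem 3.1** ([15, Section 3.3]). *If $\varphi,\theta$ are Schwartz functions and $\int\theta=0$, then*
$$\sum_k\int|\theta_k*b|^2\,|\varphi_k*w|^2\,dy\le C\|b\|_\infty^2\|w\|_2^2.$$

**Lemma 3.4.** *Let $\tau$ be a finite signed measure on a compact interval $V$ of length at least one, and $R=\sup\{\int\psi\,d\tau:\|\psi\|_{H^s(\mathbf R)}\le1\}$. There is a linear operator $B:W^{s,\infty}(V)\to L^2(V)$ such that*
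$$\int f^2d\tau=2\langle Bf,f\rangle,\qquad \|Bf\|_2\le CR\|f\|_{W^{s,\infty}}.$$
*If $f$ is random and smooth, with $\mathbf E|f^{(j)}(y)|^2\le1$ for all $y$ and $j\le s+1$, then $\mathbf E\|Bf\|_2^2\le CR^2$.*

*Proof.* Extend functions from $V$ to $\mathbf R$ by Hestenes reflection of order $s+1$, followed by a cutoff. This extension is bounded on $L^2$ and on $W^{s,\infty}$, and preserves the pointwise moment bounds up to a constant. We omit it from the notation.

Choose an even Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $k\ge0$ put $S_kf=\varphi_k*f$, and let
$$S_{-1}=0,\qquad d_k=S_k-S_{k-1},\qquad \bar S_k=\tfrac12(S_k+S_{k-1}),\qquad \tau_k=S_{k+2}\tau.$$
Plancherel's theorem gives $\sum_k4^{-ks}\|\tau_k\|_2^2\le CR^2$. Define $B$ by
$$\langle Bf,w\rangle=\sum_{k\ge0}\int d_kf\,\bar S_kw\,d\tau=\sum_{k\ge0}\int d_kf\,\bar S_kw\,\tau_k\,dy.$$
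The two sums agree because $d_kf\,\bar S_kw$ has spectrum in $[-2^{k+2},2^{k+2}]$.

For $k\ge1$ we have $2^{ks}d_kf=\theta_k*f^{(s)}$ with a fixed Schwartz function $\theta$ of integral zero. Also $|d_0f|\le C\|f\|_\infty$. By the Cauchy–Schwarz inequality and Theorem 3.1,
$$|\langle Bf,w\rangle|\le CR\Big(\sum_k\int|2^{ks}d_kf|^2|\bar S_kw|^2dy\Big)^{1/2}\le CR\|f\|_{W^{s,\infty}}\|w\|_2.$$
Since $2d_kf\,\bar S_kf=(S_kf)^2-(S_{k-1}f)^2$ and $S_kf\to f$ uniformly, the identity follows by telescoping.

For random $f$, the same representation with $s+1$ derivatives gives $\mathbf E|d_kf(y)|^2\le C4^{-k(s+1)}$. Hence
$$(\mathbf E\|Bf\|_2^2)^{1/2}\le C\sum_k(\mathbf E\|\tau_kd_kf\|_2^2)^{1/2}\le C\sum_k2^{-k(s+1)}\|\tau_k\|_2\le CR.\qquad\square$$

The next two lemmas give the lower bound. In both, $\nu$ is a measure on $\mathbf R$ giving mass at most $A$ to each unit interval, $\tau=\nu-\Lambda$, and $\psi\in C_c^\infty(\mathbf R)$ satisfies
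$$\|\psi\|_{H^s}\le1,\qquad \int\psi\,d\tau\ge r>0.$$
We fix $t\in(0,1]$. Constants in these lemmas depend only on $s,A,r,t$.

*Dyadic intervals* are the half-open intervals of a fixed grid of mesh $t/3$ and their repeated halves. By $kJ$ we denote the concentric dilation of $J$. We use the following selection principle.

**(S)** A finite family of dyadic intervals has a subfamily with disjoint $5J$ that retains a fixed fraction of $\sum|J|^{2s+1}$.

Indeed, select greedily by decreasing length. The intervals discarded because of $J$ lie in $11J$ and are no longer than $J$, so they contribute at most $C|J|^{2s+1}$.

**Lemma 3.5.** *For a suitable grid there are a finite family of dyadic intervals $J$ and functions $g_J\in W^{s,\infty}$ such that:*

(a) *the intervals $J$ contain pairwise disjoint sets $E_J$ with $|E_J|\ge|J|/2$, and $5J$ lies within distance $t$ of $\operatorname{supp}\psi$;*

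(b) *$g_J=0$ outside $5J$, $\ |g_J|\le C|J|^s$, $\ \nu(g_J\ne0)\le C|J|$, and $\sum_J|g_J^{(j)}|\le C$ a.e. for $j\le s$;*

(c) *the numbers $\varepsilon_J=|J|^{-2s-1}\int g_J^2\,d\tau$ satisfy $\sum_J\varepsilon_J^2|J|^{2s+1}\ge c$.*

*Proof.* Below, $p$ is a polynomial of degree less than $s$. If $G\subset J$ and $|G|\ge|J|/2$, the Remez inequality gives $\sup_J|p|\le C|J|^{-1}\int_G|p|$. By the Hahn–Banach theorem,

**(M)** a linear functional bounded by $a|J|\sup_J|p|$ has the form $p\mapsto\int vp$ with $|v|\le Ca\mathbf 1_G$.

*Step 1: decomposition of $\psi$.* Write $1$ as the sum of two smooth periodic functions, each vanishing near the points of a grid of mesh $t/3$. Multiplying $\psi$ by one of them, we may suppose that $\psi$ vanishes near the grid points, that $\int\psi\,d\tau\ge r/2$, and that $w=\psi^{(s)}$ has $\|w\|_2\le C$.

Let $a_J$ be the average of $|w|$ over $J$. Start with the grid intervals on which $\psi\not\equiv0$. The children of a selected interval $J$ are the maximal dyadic $J'\subset J$ with $a_{J'}>2a_J$; they are selected in turn. There are finitely many generations because $w$ is bounded. Let $E_J$ be $J$ with its children removed. These sets are disjoint, $|E_J|\ge|J|/2$, $|w|\le2a_J$ a.e. on $E_J$, and $a_{J'}\le4a_J$ for each child. With $\mathcal M$ the Hardy–Littlewood maximal operator,
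$$\sum_Ja_J^2|J|\le2\int(\mathcal Mw)^2\le C.$$

By (M), choose $v_J$ with $|v_J|\le Ca_J\mathbf 1_{E_J}$ and $\int v_Jp=\int_Jwp$. On the initial intervals these moments vanish, and we take $v_J=0$. The functions
$$w_J=w\mathbf 1_{E_J}-v_J+\sum_{J'\text{ child of }J}v_{J'}$$
sum to $w$, annihilate all $p$, and satisfy $|w_J|\le Ca_J$. At each point at most two of them are nonzero.

Let $\psi_J$ be the $s$-fold primitive of $w_J/a_J$. It vanishes outside $J$, and $\psi=\sum a_J\psi_J$ uniformly. The Cauchy–Schwarz inequality yields
$$\sum_J|J|^{-1}\Big(\int\psi_J\,d\tau\Big)^2\ge c.\tag{5}$$
Decreasing $c$, we keep only finitely many $J$.

*Step 2: passage to squares.* Put $N_J=\sum_{|J'|\le|J|}\mathbf 1_{3J'}$, summing over the retained intervals. If $3J'$ meets $3J$ and $|J'|\le|J|$, then $J'\subset7J$. Disjointness of the $E_{J'}$ gives $\int_{3J}N_J\le42|J|$. Thus $G_J=3J\cap\{N_J\le84\}$ occupies at least half of each of the two intervals forming $3J\setminus J$. A point belongs to at most $84$ sets $G_J$, as one sees by considering the longest such $J$.

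Apply (M) within $G_J$ to the functional $p\mapsto(-1)^{s-1}|J|^sp^{(s-1)}$ on the left interval, and to its negative on the right one. Let $b_J$ be the $s$-fold primitive of the sum of the two resulting functions. Then $b_J=|J|^s$ on $J$, $b_J=0$ outside $3J$, and $|b_J^{(s)}|\le C\mathbf 1_{G_J}$. Since
$$(b_J+\psi_J)^2-(b_J-\psi_J)^2=4|J|^s\psi_J,$$
one of the choices $g_J=b_J\pm\psi_J$ satisfies $|\int g_J^2d\tau|\ge2|J|^s|\int\psi_Jd\tau|$. Now (5) gives (c).

We have $\sum|g_J^{(s)}|\le C$ by bounded overlap. For $j<s$ we have $|g_J^{(j)}|\le C|J|^{s-j}\mathbf 1_{3J}$, and these bounds sum geometrically. Only the bound on $\nu(g_J\ne0)$ remains.

*Step 3: intervals of large mass.* Put $A'=6+3A/t$, and call a dyadic interval *heavy* if $\nu(3J)>A'|J|$. The grid intervals are not heavy. If the non-heavy intervals carry half of the sum in (c), we keep them and are done.

Otherwise consider the maximal heavy dyadic intervals $H$ containing the heavy members of the family. The parent of $H$ is not heavy, so $\nu(5H)\le2A'|H|$. For heavy $J$ we have $|\varepsilon_J|\le C\nu(3J)/|J|$, and
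$$\sum_{J\subset H}\nu(3J)^2|J|^{2s-1}\le3\nu(3H)^2\sum_{k\ge0}(2^{-k}|H|)^{2s-1}\le C|H|^{2s+1}.$$
Hence $\sum_H|H|^{2s+1}\ge c$. By (S) we may suppose that the $5H$ are disjoint.

Let $g_H$ be a rescaled smooth bump with $|H|^s\mathbf 1_{3H}\le g_H\le|H|^s\mathbf 1_{5H}$, and put $E_H=H$. Then $\varepsilon_H\ge A'-5\ge1$, and this new family has all three properties. □

**Lemma 3.6.** *Let $\mathcal Z$ consist of the signals with $\|z\|_{W^{s,\infty}}\le t$ that vanish at distance greater than $t$ from $\operatorname{supp}\psi$. On the parameter set $\mathcal Z$,*
$$\Delta(\mathcal G(\nu),\mathcal G(\Lambda))\ge c(s,A,r,t)>0.$$

*Proof.* Take the family of Lemma 3.5 and multiply the $g_J$ by a small constant, so that all sums $\sum\pm g_J$ lie in $\mathcal Z$. Keep the intervals on which $\varepsilon_J$ has the sign carrying at least half of the sum in (c). Name the two measures $\nu_1,\nu_2$ so that $\gamma_{i,J}=\int g_J^2d\nu_i$ satisfies
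$$\gamma_{2,J}-\gamma_{1,J}=|\varepsilon_J||J|^{2s+1}.$$

By (b), $\gamma_{i,J}\le C$ and $|\varepsilon_J|\le C_1$. Assign $J$ to *level* $k\ge1$ if $2^{-k}<|\varepsilon_J|/C_1\le2^{1-k}$. Applying (S) to each level, we make the supports within a level disjoint and retain
$$\Sigma:=\sum_J\varepsilon_J^2|J|^{2s+1}\ge c.$$

We first record that
$$\int\Big(\sum_J|\varepsilon_Jg_J|\Big)^2d\nu_i\le C\Sigma.\tag{6}$$
To see this, put $\alpha_J=|\varepsilon_J||J|^s$ and $\Phi=\sum\alpha_J\mathbf 1_{E_J}$. Expand the square and bound each product using the support of its shorter member. By (a) and (b), the integral is at most
$$C\sum_J\alpha_J\sum_{J'\subset11J}\alpha_{J'}|J'|\le C\sum_J\alpha_J\int_{11J}\Phi\le C\int\Phi\,\mathcal M\Phi\le C\Sigma.$$

Now take $q$ independent copies of each experiment. In each copy the signal is $\sum\xi_Jg_J$, with its own independent uniform signs. Write $\xi$ for all the signs and $Y_i$ for the data from the copies of $\mathcal G(\nu_i)$.

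Let $\pi_{i,k}(\xi,Y_i)$ be the conditional probability of the actual signs of level $k$, given $Y_i$ and all other signs; for an empty level it equals one. Since the supports within a level are disjoint,
$$\log\pi_{i,k}=\sum\Gamma\big(\gamma_{i,J}+\xi_J\zeta(g_J)\big),\qquad \Gamma(a)=-\log(1+e^{-2a}),$$
where the sum runs over the copies and the intervals of level $k$. Put $Z_i=\sum_k2^{-k}\log\pi_{i,k}$.

For standard normal $\mathsf N$, the heat equation gives
$$\frac d{d\gamma}\mathbf E\,\Gamma(\gamma+\sqrt\gamma\,\mathsf N)=\tfrac12\mathbf E\big(1-\tanh(\gamma+\sqrt\gamma\,\mathsf N)\big)^2,$$
which is bounded below by a positive constant for $0\le\gamma\le C$. Therefore
$$d:=\mathbf EZ_2-\mathbf EZ_1\ge cq\Sigma.$$
The conditional mean of $Z_i$ given $\xi$ is constant, and $|\Gamma'|\le2$. The Gaussian Poincaré inequality and (6) give $\operatorname{Var}Z_i\le Cq\Sigma$.

Let $\tilde Y$ be obtained from $Y_1$ by any Markov kernel. Given $Y_1$, $\tilde Y$ and the other signs, the signs of level $k$ still have law $\pi_{1,k}$. Thus $\mathbf E[\pi_{2,k}(\xi,\tilde Y)/\pi_{1,k}(\xi,Y_1)]=1$, and convexity gives
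$$\mathbf E\exp\{Z_2(\xi,\tilde Y)-Z_1(\xi,Y_1)\}\le1.$$

Consider the event $\{Z_2>\mathbf EZ_1+2d/3\}$. By the Chebyshev and Markov inequalities, its probability is at least $1-C/q$ for $(\xi,Y_2)$ and at most $C/q+e^{-d/3}$ for $(\xi,\tilde Y)$. For a sufficiently large constant $q$, the deficiency for $q$ copies is therefore at least $1/2$. It is at most $q$ times the deficiency for one copy, so $\Delta\ge1/(2q)$. □

## 4. Main results

### 4.1. Reduction to a Gaussian experiment

Both sides of the criterion force the doses to be locally equidistributed.

**Lemma 4.1.** *Suppose that* (Q) *holds, or that $P_n$ is equivalent to $P_n^0$. Then*
$$\int_I\sigma\,d\rho=o\big(h(x)\bar\sigma(x)\big)\tag{7}$$
*uniformly over $x\in[0,1]$ and intervals $I\subset[0,1]\cap[x-h(x)/2,\,x+h(x)/2]$.*

*Proof.* Fix $\beta\in C_c^\infty(-1,1)$ and put $b(u)=\beta((u-x)/h(x))$. The function $\phi=\sigma b^2/(h(x)\bar\sigma(x))$ vanishes at $0$ and $1$, and $\|\phi\|_n\le C$ by (1). Under (Q), therefore, $\int\phi\,d\rho\to0$ uniformly in $x$.

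Suppose instead that the plans are equivalent. Put $g=ah(x)^s\sigma b/\bar\sigma(x)$. For a small constant $a$, both $u$ and $u+g(u)$ belong to $\mathcal F$. Since $|g|/\sigma\to0$ uniformly, minus the logarithm of the Hellinger affinity of their laws equals
$$\frac{1+o(1)}8\sum_i\frac{g^2(u_i)}{\sigma(u_i)}=\frac{a^2+o(1)}8\int\phi\,d\mu,$$
where the doses $0$ and $1$ contribute zero. On $P_n^0$ this is $\frac{a^2}8\int\phi\,dx+o(1)$, which is bounded.

The Hellinger distance does not increase under Markov kernels and is uniformly continuous in total variation. So the affinities on the two plans differ by $o(1)$, and again $\int\phi\,d\rho\to0$ uniformly in $x$.

Finally, to any given $L^1$ accuracy, the indicators of subintervals of $[-\frac12,\frac12]$ can be bracketed by finitely many functions $\beta^2$. This gives (7). □

Fix $\eta\in(0,1/6]$ and put $\delta=\eta h_0$ and $K=[\delta,1-\delta]$. Constants depending on $\eta$ are written $C_\eta$, and limits are taken with $\eta$ fixed. On $K$ we have $\bar\sigma\le C_\eta\sigma$. Integration by parts in (7) gives
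$$\rho(I)=o(h(x))\tag{8}$$
uniformly over those intervals of Lemma 4.1 that lie in $K$. In particular, $\mu(I)/|I|\to1$ uniformly over cells. For large $n$, (7) also gives
$$\int_{[0,3\delta]\cup[1-3\delta,1]}\sigma\,d\mu\le C\delta^2.\tag{9}$$

The average response in a cell has variance at most $C\bar\sigma/(nh)=Ch^{2s}$. Thus Lemma 3.3 provides an estimator $\hat F$, with constants independent of $\eta$. The same holds if only every second response is used.

We shall also use the following consequence of Pinsker's inequality:
$$\Big\|\bigotimes\mathrm{Ber}(q_i)-\bigotimes\mathrm{Ber}(p_i)\Big\|_{TV}^2\le\sum_i\frac{(q_i-p_i)^2}{p_i(1-p_i)}.\tag{10}$$
Let $\mathcal E_\eta(P)$ retain only the responses at doses in $K$.

**Lemma 4.2.** *Under* (7), $\limsup_n\Delta(\mathcal E(P_n),\mathcal E_\eta(P_n))\le C\eta$.

*Proof.* We have to simulate the omitted responses. Those at $0$ and $1$ are deterministic. For $0<u_i<\delta$, draw a response with probability $q_i=\hat F(u_i)-\hat F(0)$, truncated to $[0,1]$. Lemma 3.3 with $j=1$ gives
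$$\mathbf E(q_i-F(u_i))^2\le Cu_i^2h_0^{2s-2}.$$
By (9), the expected sum in (10) is at most $Cn\delta^2h_0^{2s-2}=C\eta^2$. The other endpoint is symmetric. □

Put $m=\lceil n^{11/20}\rceil$, so that $m=o(nh_0)$. Divide the doses in $K$ into consecutive blocks of between $m$ and $2m$ doses. Move each dose $u_i$ to the smallest dose $u_i'$ of its block, and let $\mu'=n^{-1}\sum\delta_{u_i'}$. Let $\nu$ be the image of $h^{-1}\mu'$ under $x\mapsto y(x)$, and let $\Lambda$ now be Lebesgue measure on $V=y(K)$.

The distribution functions of $\mu'$ and $\mu|_K$ differ by at most $2m/n$. By Lemma 3.1,
$$\int\psi\,d(\nu-\Lambda)=\int_K\phi\,d\rho+o(1)\|\phi\|_n\qquad\text{if }\psi\circ y=h\phi.\tag{11}$$
Under (7), $\nu$ gives bounded mass to unit intervals and mass at least $c$ to the image of each cell. In the Gaussian experiments we use the signal
$$z_F(y(x))=\sqrt{nh(x)}\,\big[\vartheta(F(x))-\vartheta(x)\big].$$

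**Lemma 4.3.** *Under* (7), $\Delta(\mathcal E_\eta(P_n),\mathcal G(\nu))\to0$.

*Proof.* We first show that moving the doses costs $o(1)$. By (8), every block has diameter $o(h)$. Suppose that $\hat F$ is independent of the responses being moved.

To pass from $u$ to $u'\le u$, change a response $1$ to $0$ with probability
$$\frac{\hat F(u)-\hat F(u')}{\max\{\hat F(u),C_0u\}},$$
truncated to $[0,1]$. The exact probability would be $(F(u)-F(u'))/F(u)$. Since $C_0u\le F(u)\le Mu$, the resulting success probability $q$ satisfies
$$|q-F(u')|\le C\int_{u'}^u|\hat F'-F'|\,dx+C\,\frac{u-u'}u\,|\hat F(u)-F(u)|.$$
Lemma 3.3 and (1) give
$$\mathbf E\frac{(q-F(u'))^2}{F(u')(1-F(u'))}\le C_\eta\frac{(u-u')^2}{nh(u)^3}.$$
For the reverse move, exchange the roles of $0$ and $1$ in both the responses and the doses. Summing over the blocks and using (2), we bound the expected sum in (10) by
$$C_\eta\frac mn\int_0^1h^{-2}dx\le C_\eta n^{-1/20}.$$

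To obtain the required independence, first move the even-numbered doses, with $\hat F$ computed from the odd-numbered ones. Then move the odd-numbered doses, with $\hat F$ computed from the moved even-numbered ones. Lemma 3.3 applies in both steps because $m=o(nh_0)$. Each step has Le Cam distance $o(1)$.

After the move, the block sums are sufficient and binomial. Apply Lemma 3.2 to each of them. The transformation there is reversed by inverting $\vartheta$ and rounding. By (8), the squared Hellinger distances sum to at most
$$C_\eta\frac n{m^2}\int_K\frac{d\mu}\sigma\le C_\eta\frac{n\log n}{m^2}\to0.$$
The resulting normal observations form an experiment equivalent to $\mathcal G(\nu)$. □

### 4.2. Criterion for equivalence

Choose a smooth function $\kappa$ with
$$\mathbf 1_{[3\delta,1-3\delta]}\le\kappa\le\mathbf 1_{[2\delta,1-2\delta]},\qquad |\kappa^{(j)}|\le C\delta^{-j}.$$
Then $\|\kappa\phi\|_n\le C_\eta\|\phi\|_n$.

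**Lemma 4.4.** *Under* (Q), $\Delta(\mathcal E_\eta(P_n),\mathcal G(\Lambda))\to0$.

*Proof.* By Lemmas 4.1 and 4.3 it suffices to compare $\mathcal G(\nu)$ and $\mathcal G(\Lambda)$.

Let $\|\phi\|_n\le1$. Then $|\int\kappa\phi\,d\rho|\le C_\eta Q_n(P_n)$. By (3), the function $(1-\kappa)\phi$ has supremum and variation at most $C_\eta/h_0$, so $\int_K(1-\kappa)\phi\,d\rho=o(1)$ by (8). In view of (4) and (11), the quantity $R$ of Lemma 3.4 for $\tau=\nu-\Lambda$ tends to zero.

The operator $B$ of that lemma satisfies
$$\|f\|_{L^2(\nu)}^2+\|Bf\|_{L^2(\Lambda)}^2=\|f+Bf\|_{L^2(\Lambda)}^2.$$
Hence observing $f$ in $\mathcal G(\nu/2)$ together with $Bf$ in $\mathcal G(\Lambda/2)$ is exactly equivalent to observing $f+Bf$ in $\mathcal G(\Lambda/2)$. Replacing $Bf$ by zero changes either law by at most $\|Bf\|_2$. We obtain kernels in both directions between $\mathcal G(\nu/2)$ and $\mathcal G(\Lambda/2)$ whose error at the signal $f$ is at most $2\|Bf\|_2$.

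We apply these kernels to the error of a preliminary estimator. The function $T=\sqrt\sigma\,[\vartheta(F)-\vartheta(x)]$ satisfies $\|T^{(s)}\|_\infty\le C$. Indeed, write $\vartheta(p)=\sqrt p\,a(p)$ with $a$ smooth on $[0,1)$. On $[0,\frac12]$,
$$\sqrt\sigma\,\vartheta(F)=x\sqrt G\,a(F)\sqrt{1-x},\qquad G(x)=\int_0^1F'(vx)\,dv\ge C_0.$$
The derivatives of $G$ up to order $s-1$ are bounded, and so is $xG^{(s)}=F^{(s)}-sG^{(s-1)}$. The same applies with $x$ in place of $F$. On $[\frac12,1]$ use $\vartheta(1-p)=\pi-\vartheta(p)$.

We have $T=\sqrt{\sigma/(nh)}\;z_F\circ y$ and $\sigma/(nh)\le h^{2s}$. So weighted cell averages in either $\mathcal G(\nu/2)$ or $\mathcal G(\Lambda/2)$ satisfy the hypotheses of Lemma 3.3. Define $\hat z$ on $V$ by
$$\hat z\circ y=\sqrt{nh/\sigma}\;\hat T=h^{-s}\sqrt{\bar\sigma/\sigma}\;\hat T.$$
Its bias has $W^{s,\infty}(V)$ norm at most $C_\eta$, and its derivatives up to order $s+1$ have variances at most $C_\eta$. Lemma 3.4 yields $\mathbf E\|B(z_F-\hat z)\|_2\le C_\eta R$.

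Split $\mathcal G(\nu)$ into two copies of $\mathcal G(\nu/2)$ and compute $\hat z$ from the first. In the second, subtract $\hat z$, apply the kernel, and add $\hat z$ back. This exchanges the second copy with $\mathcal G(\Lambda/2)$, in either direction, at cost $C_\eta R$. Then exchange the first copy in the same way, estimating from the second. Thus $\Delta(\mathcal G(\nu),\mathcal G(\Lambda))\le C_\eta R\to0$. □

We can now prove the criterion.

**Theorem 4.1.** *Let Assumption* (F) *hold with an integer $s\ge2$, and let $P_n$ be arbitrary plans of $n$ doses in $[0,1]$. Then*
$$\Delta(\mathcal E(P_n),\mathcal E(P_n^0))\to0\quad\Longleftrightarrow\quad Q_n(P_n)\to0.$$

*Proof.* Suppose that (Q) holds. Apply Lemmas 4.1, 4.2 and 4.4 to $P_n$ and to $P_n^0$. They give $\limsup\Delta(\mathcal E(P_n),\mathcal E(P_n^0))\le C\eta$, and $\eta$ is arbitrarily small.

Conversely, let the plans be equivalent, so that (7) holds. If (Q) fails, then along a subsequence there are smooth $\phi=\phi_n$ with
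$$\phi(0)=\phi(1)=0,\qquad\|\phi\|_n\le1,\qquad\int\phi\,d\rho\ge3r>0.$$
By (3) with $j=1$, we have $|\phi|\le C\sigma/h_0^2$. Hence (9) gives $|\int(1-\kappa)\phi\,d\rho|\le C\eta^2$. Fix $\eta$ so that this is at most $r$.

Define $\psi$ by $\psi\circ y=h\kappa\phi$. By (4) and (11), for large $n$,
$$\|\psi\|_{H^s}\le C_\eta,\qquad \int\psi\,d(\nu-\Lambda)\ge r.$$
The support of $\psi$ is at distance at least $c\eta$ from the ends of $V$. For any fixed $t<c\eta$, Lemma 3.6 applied to $\psi/C_\eta$ shows that $\Delta(\mathcal G(\nu),\mathcal G(\Lambda))$ stays bounded away from zero on $\mathcal Z$.

It remains to realize $\mathcal Z$ in our model. Given $z\in\mathcal Z$, put $a=(z\circ y)/\sqrt{nh}$ and
$$F=\sin^2\frac{\vartheta(x)+a}2=x+\sqrt\sigma\,\sin a+(\tfrac12-x)(1-\cos a).$$
The function $a$ vanishes outside $K$, and $|a^{(j)}|\le Cth^{s-j}/\sqrt{\bar\sigma}$. By (1), we get $|(F-x)^{(j)}|\le C_\eta th^{s-j}$ for $j\le s$, and $\vartheta(x)+a\in[0,\pi]$ for large $n$. For a sufficiently small fixed $t$, therefore, $F\in\mathcal F$ and $z_F=z$.

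On this subfamily $F(x)=x$ outside $K$, so $\mathcal E$ and $\mathcal E_\eta$ are exactly equivalent. Lemma 4.3 for $P_n$, Lemma 4.4 for $P_n^0$ and the equivalence of the plans now give $\Delta(\mathcal G(\nu),\mathcal G(\Lambda))\to0$ on $\mathcal Z$. This is a contradiction. □

### 4.3. Discrepancy and grouped plans

**Theorem 4.2.** *Let Assumption* (F) *hold. If $D_n^*(P_n)=o(n^{-3/(4s+2)})$, then $P_n$ is equivalent to $P_n^0$. For every $a>0$ there are plans with $D_n^*(P_n)\le an^{-3/(4s+2)}$ for all large $n$ that are not equivalent to $P_n^0$.*

*Proof.* The first statement follows from Lemma 3.1 and Theorem 4.1.

For the second, put $k=\lceil n^{1/(2s+1)}\rceil$ and
$$G(x)=x+\tfrac a2k^{-3/2}\sin2\pi kx,\qquad u_i=G^{-1}\Big(\frac i{n+1}\Big).$$
For large $n$ the function $G$ is increasing, and the distribution function of $\mu$ is within $1/n$ of $G$. This gives the discrepancy bound.

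Take $\beta\in C_c^\infty(0,1)$ with $\int\beta=1$, and put $\phi(x)=\sqrt k\,\beta(x)\cos2\pi kx$. Since $h\le C/k$, we have $\|\phi\|_n\le C$. By Lemma 3.1,
$$\int\phi\,d\rho=\pi a\int_0^1\beta(x)\cos^2(2\pi kx)\,dx+o(1)\to\frac{\pi a}2.$$
Thus (Q) fails. □

**Remark 4.1.** The first statement covers every plan satisfying Assumption (P) of [1]. It also covers almost every realization of independent uniform doses, whose discrepancy is $O(\sqrt{\log\log n/n})$.

**Theorem 4.3.** *Let Assumption* (F) *hold, and let $u_i=\lceil Ni/n\rceil/N$ with $N=N_n\le n$. Thus the subjects form groups, equal up to rounding, at the doses $1/N,2/N,\dots,1$. These plans are equivalent to $P_n^0$ if and only if*
$$N/(n\log n)^{1/(2s)}\to\infty.$$

*Proof.* Suppose that the condition holds; then $Nh_0\to\infty$. By Lemma 3.1, replacing the group weights by $1/N$ changes $Q_n$ by $o(1)$. For $\phi$ as in the definition of $Q_n$, the Euler–Maclaurin formula and (3) give
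$$\Big|\frac1N\sum_{j=1}^N\phi(j/N)-\int_0^1\phi\Big|\le C\sum_{j=1}^{s-1}(Nh_0)^{-j-1}+CN^{-s}\int_0^1|\phi^{(s)}|.$$
By (1) and (2), the last integral is at most $(\int h^{-2s-1})^{1/2}\le C\sqrt{n\log n}$. Hence (Q) holds.

Conversely, let the plans be equivalent. By (8), the interval $[h_0/6,h_0/2]$ contains a dose for large $n$, so $Nh_0\ge1$. The function $\phi=\sin^2(\pi Nx)/\bar\sigma$ vanishes at $0$ and at all the doses, and $|\phi^{(j)}|\le CN^j/\bar\sigma$. By (1) and (2),
$$\int_0^1\phi\ge c\log n,\qquad \|\phi\|_n^2\le CN^{2s}\,\frac{\log n}n.$$
Therefore $Q_n(P_n)\ge cN^{-s}\sqrt{n\log n}$, and Theorem 4.1 completes the proof. □

**Remark 4.2.** The grouped plans have discrepancy of order $1/N$, which can be much larger than $n^{-3/(4s+2)}$ while they remain equivalent to $P_n^0$. So Theorem 4.2 gives the best sufficient condition in terms of the order of the discrepancy, but the discrepancy alone does not determine whether a given plan is equivalent to the equidistant one.

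## BIBLIOGRAPHY

1. M.S. Tikhov. *Nonparametric estimation of effective doses at quantal response* // Ufa Math. J. 2013. V. 5, No. 2. P. 94–108.
2. H. Dette, N. Neumeyer, K.F. Pilz. *A note on nonparametric estimation of the effective dose in quantal bioassay* // J. Am. Stat. Assoc. 2005. V. 100. P. 503–510.
3. L.D. Brown, M.G. Low. *Asymptotic equivalence of nonparametric regression and white noise* // Ann. Statist. 1996. V. 24. P. 2384–2398.
4. M. Reiß. *Asymptotic equivalence for nonparametric regression with multivariate and random design* // Ann. Statist. 2008. V. 36. P. 1957–1982. (Numbering as in arXiv:math/0607342.)
5. L.D. Brown, T.T. Cai, M.G. Low, C.-H. Zhang. *Asymptotic equivalence theory for nonparametric regression with random design* // Ann. Statist. 2002. V. 30. P. 688–707.
6. M. Kroll. *Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise* // arXiv:2508.21656.
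7. I. Grama, M. Nussbaum. *Asymptotic equivalence for nonparametric generalized linear models* // Probab. Theory Related Fields. 1998. V. 111. P. 167–214.
8. M. Nussbaum. *Asymptotic equivalence of density estimation and Gaussian white noise* // Ann. Statist. 1996. V. 24. P. 2399–2430.
9. A.V. Carter. *Deficiency distance between multinomial and multivariate normal experiments* // Ann. Statist. 2002. V. 30. P. 708–730.
10. E. Mammen. *The statistical information contained in additional observations* // Ann. Statist. 1986. V. 14. P. 665–678.
11. K. Ray, J. Schmidt-Hieber. *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise* // Math. Stat. Learn. 2018. V. 1. P. 101–170.
12. R. Coifman, Y. Meyer. *Au delà des opérateurs pseudo-différentiels.* Astérisque. V. 57. 1978.
13. A.K. Lerner, F. Nazarov. *Intuitive dyadic calculus: the basics* // Expo. Math. 2019. V. 37. P. 225–265.
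14. S. Verdú, T.S. Han. *A general formula for channel capacity* // IEEE Trans. Inform. Theory. 1994. V. 40. P. 1147–1157.
15. L. Grafakos. *Modern Fourier Analysis.* 3rd ed. Springer, New York. 2014.
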